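# Hidden Convex Cells Suffice: Polynomial-time Black-box Optimization under General Local Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical bandit algorithms must be given a partition that suits the objective, and their guarantees are exponential in the dimension $D$. We show that it is enough for suitable cells to *exist*. Suppose that the near-optimal sets contain convex cells holding a $1/N$ share of their volume, and that consecutive cells overlap. The cells are unknown, may be arbitrarily thin, and need not be nested. We give a polynomial-time algorithm that is told only $N$. With exact evaluations, its cost is nearly linear in the number of levels descended, polynomial in $D$ and $N$, and free of any condition number. With noise, it adapts to the variance and satisfies one regret bound for all local smoothness functions $\phi(h)$. For convex $\phi$ that decay at most exponentially, this matches, up to $\mathrm{poly}(D,N,\log n)$, a lower bound that holds even when the partition and $\phi$ are known. As a consequence, a function without plateaus can be optimized efficiently if a convex subset fills a fixed fraction above $1/2$ of each superlevel set. The threshold $1/2$ is sharp.

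## 1 Introduction

Hierarchical bandit algorithms optimize a noisy black-box function by descending a partition of its domain (Bubeck et al., 2011; Azar et al., 2014). They ask little of the objective. It should be nearly optimal on the cells that contain the maximizer, and not nearly optimal on too many other cells. Li, Wang, Cheng and Song (2021) extended this theory to an arbitrary local smoothness function $\phi(h)$ of the depth.

Both conditions, however, concern the objective *together with a given partition*. Li et al. observe that a well-suited partition may exist and yet be available only in hindsight. Moreover, even the best partition gives weak bounds in high dimension: for a spherical quadratic, the count of near-optimal cells in these bounds is at least $2^{D/2}$. This leads to our question: **if some unknown family of convex cells resolves the objective, can we optimize it almost as well as if the cells and their resolution were known, in polynomial time and in any dimension?**

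We answer yes. There are three obstacles. First, most of a near-optimal set may lie outside the cell and have any shape, so a random walk on it need not mix. Second, the cells can become exponentially thin in unknown directions, and we cannot tell which samples belong to them. Third, when $\phi$ decays slowly, the depth is polynomial in the budget, so errors that accumulate over levels would spoil the rate.

Our contributions are as follows.

- We introduce *cell tracking*, which follows a sequence of hidden convex cells using only membership tests (Theorem 3.1). Its cost per level does not depend on the depth or on the aspect ratios of the cells.
- We build a variance-adaptive algorithm, `HCC`, that needs neither a partition nor $\phi$. We prove a regret bound for all $\phi$, a bound for exact evaluations, and a lower bound (Theorems 4.1–4.3). For a bounded number of near-optimal cells, these address the three questions left open by Li et al.: a unified bound, the optimal rate for $\phi(h)\asymp1/h$, and a smoothness-agnostic algorithm.
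- The cells need not be nested, so we assume no concave or quasi-concave function below the objective. This gives a sharp threshold in terms of the superlevel sets alone (Corollary 4.4).

**Related Works.** `POO`, `GPO` and `StroquOOL` (Grill et al., 2015; Shang et al., 2019; Bartlett et al., 2019) adapt to exponential smoothness for simple regret, on a given partition. Bull (2015) adapts over products of given trees. For cumulative regret, adaptation to smoothness is impossible without side information (Locatelli and Carpentier, 2018; Hadiji, 2019). Our side information is $N$.

Guarantees polynomial in $D$ are known for concave objectives (Agarwal et al., 2011), for objectives uniformly close to concave ones (Belloni et al., 2015), and for star-convex minimization (Lee and Valiant, 2016). Combes and Proutière (2014) treat unimodal objectives of unknown smoothness on an interval. Nonconvex bodies can be sampled from a warm start when the *whole* body satisfies suitable isoperimetric conditions (Chandrasekaran et al., 2010; Vempala and Wibisono, 2026). Our near-optimal sets can have infinitely many components. We know of no published polynomial guarantee for our class, even without noise.

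Several ingredients are borrowed.

- Raising a threshold under a population is the idea of "go with the winners" (Aldous and Vazirani, 1994) and nested sampling (Skilling, 2006).
- Moves along differences of population members come from differential evolution (Storn and Price, 1997; ter Braak, 2006).
- Our ladders combine the growing bodies of Dyer, Frieze and Kannan (1991) with simulated tempering (Marinari and Parisi, 1992). Their analysis uses the Dirichlet principle, in the spirit of local stationarity (Liu et al., 2024).
- Column exchange is from Awerbuch and Kleinberg (2004), and sampling from a union is from Karp and Luby (1983).

## 2 Preliminaries

**Problem Formulation.** The domain is a convex body $\mathcal X$ with $[0,1]^D\subseteq\mathcal X\subseteq[-D^2,D^2]^D$. By John's theorem, every convex body has such an affine image. We can test membership in $\mathcal X$ and sample uniformly from it.

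Pulling $x\in\mathcal X$ returns an independent reward in $[0,1]$, whose law depends measurably on $x$ and not on time. Its mean is $f(x)$, and its variance is at most an unknown $V_{\max}$. We write $f^*=\sup f$. No continuity is assumed.

**Regret Analysis Framework.** The cumulative regret is $R_n=nf^*-\sum_{t\le n}r_t$, where $r_t$ is the reward in round $t$. We take $n\ge2$ as known. Restarting at doubling times removes this assumption at the cost of a logarithmic factor. Running time counts operations on real numbers.

**Hierarchical partitioning.** Li et al. assume that $f\ge f^*-\phi(h)$ on the depth-$h$ node containing a maximizer. Regret bounds then involve $\mathcal N_h(\epsilon)$, the number of depth-$h$ nodes on which $\sup f\ge f^*-\epsilon$, at $\epsilon=2\phi(h)$ or $3\phi(h)$.

For $f(x)=1-\|x-x^*\|^2/D$, doubling the gap multiplies the near-optimal volume by $2^{D/2}$, once these sets lie inside the domain. Hence $\mathcal N_h(2\phi(h))\ge2^{D/2}$ for every partition into nodes of equal volume.

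**Hidden cells.** We replace the partition by the following assumption, in which $|\cdot|$ denotes volume.

**Assumption 1** (parameters $N\ge2$, $H\ge0$ and $1\ge\phi(0)>\dots>\phi(H)\ge0$). There exist convex bodies $C_0=\mathcal X$ and $C_1,\dots,C_H\subseteq\mathcal X$ such that

$$f\ge f^*-\phi(h)\ \text{ on } C_h\qquad(h\le H),\tag{GLS}$$

$$|\{f\ge f^*-\phi(h)\}|\le N|C_h|\qquad(h\le H),\tag{VOL}$$

$$|C_h|/N\le|C_h\cap C_{h+1}|\le|C_{h+1}|\le(1-1/N)|C_h|\qquad(h<H).\tag{OVL}$$

The assumption holds whenever *some* binary partition into convex nodes of equal volume has local smoothness $\phi$ and $\mathcal N_h(\phi(h))\le N$. It also allows the cells to drift from one level to the next.

**Additional Notations.** Put

$$\theta_h=f^*-\phi(h),\qquad\Delta_h=\phi(h)-\phi(h+1),\qquad\nu(\theta)=|\{f\ge\theta\}|.$$

We write $\mathrm{avg}_K$ for the average over $K$ and $K-K=\{x-y:x,y\in K\}$. Null sets are ignored. The letter $c$ is a large absolute constant, and $\mathrm{poly}$ denotes a universal polynomial.

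## 3 Cell Tracking

This section defines the two objects of our framework, the test and the state. It then gives an algorithm that carries a state from one hidden cell to the next.

The framework has a volume parameter $M\ge2$ and a failure probability $\beta$. Let $\ell=\lceil c'\log(DM/\beta)\rceil$, where the constant $c'$ is chosen large after $c$. Set

$$m(\alpha)=\left\lceil c\,\frac{D\log(2/\alpha)+\ell}{\alpha}\right\rceil,\qquad m=m\!\left(\tfrac1{2M^2}\right),\qquad S=m(1+Dm^2),$$

$$\kappa_0=16DSM^2,\qquad\kappa=16D^4M^2\kappa_0,\qquad\Gamma=\kappa^{D(D+2)},$$

$$s=\lceil D(D+3)\log_2\kappa\rceil,\qquad L=D(s+1),\qquad B=16SLM^2.$$

The number $\Gamma$ appears only in the analysis. The numbers $m,S,\kappa_0,\kappa,s,L,B$ are all at most $\mathrm{poly}(D,M,\ell)$.

**Definition 1 (Test).** A test is a randomized procedure that accepts a point $x$ with probability $a(x)$, independently at each call, where $a=0$ outside $\mathcal X$.

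**Definition 2 (State).** A *frame* is an invertible $D\times D$ matrix. A frame $A$ *fits* a convex body $C$ if its columns lie in $\kappa_0(C-C)$ and $|\det A|\ge|C|/\Gamma$.

A *state* consists of a list $\mathcal F$ of at most $m$ frames, a function $G:\mathcal X\to[0,1]$, and three batches of $m$ points. Given $(\mathcal F,G)$, the points are independent with density $G/\int G$. The algorithm stores only $\mathcal F$ and the points. The state *tracks* $C$ if

1. $\int G\le M|C|$;
2. $G\ge1/2$ on all but a fraction $1/(8M)$ of $C$;
3. some frame in $\mathcal F$ fits $C$.

Each frame $A$ defines a hierarchical partition of $\mathbb R^D$. In the coordinates $A^{-1}x$, start with the unit lattice cubes. For each coordinate in turn, double its dyadic intervals $s$ times, and then drop the constraint on that coordinate. The nodes containing $x$ form a chain

$$Q^A_0(x)\subset Q^A_1(x)\subset\dots\subset Q^A_L(x)=\mathbb R^D.$$

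The subroutine `Ladder` (Appendix B) takes such a chain and a test. It outputs a number $b>0$ and two randomized procedures. For some function $g:\mathbb R^D\to[0,1]$:

- `Check`$(x)$ returns 1 with probability $g(x)$, and 0 otherwise;
- `Draw` returns either nothing or a point, and the point has sub-probability density $b\,a(x)g(x)$.

`Ladder` uses an inverse-polynomial parameter $\lambda$, also defined in Appendix B.

> **Algorithm 1: `Refresh`**
>
> **Input:** a state and a test.
>
> 1. **Candidates.** Form all invertible matrices $A'/\kappa$, where $A'$ is a member of $\mathcal F$ with at most one column replaced by a difference of two points of batch 1. There are at most $S$ of them.
> 2. **Seeds.** For each $x$ in batch 2 and each candidate $A$, test $2\ell$ uniform points of $Q_0^A(x)$. Say that $A$ *passes at* $x$ if all are accepted. If any candidate passes, call $x$ a *seed*, and let $A_x$ be a passing candidate with the largest $|\det|$.
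> 3. **Ladders.** For each seed $x$, run `Ladder` on $(Q_j^{A_x}(x))_j$. Number the outputs $i=1,\dots,m_0$ and put $b=\min_ib_i$.
> 4. **Merge.** Repeat $\lceil cm^2M/\lambda\rceil$ times: choose $i$ uniformly and call `Draw`$_i$. If it returns a point $y$, and `Check`$_j(y)=0$ for all $j<i$, keep $y$ with probability $b/b_i$.
> 5. **Return** the frames $A_x$ and the first $3m$ kept points. Abort if there is no seed or there are too few points.

The new points are generated from small lattice cells of known volume, so the previous population serves only to locate seeds. This is why errors do not accumulate over levels. The ladders connect the seeds to the hidden cell. The merge removes multiple counting, so a misleading region receives no more weight than its volume.

**Theorem 3.1 (General Tracking Bound).** *Suppose that the input state tracks $C$, and that a convex body $C'$ satisfies*

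$$a=1\text{ on }C',\qquad\int a\le M|C'|,\qquad|C\cap C'|\ge\max(|C|,|C'|)/M.$$

*Then, with probability at least $1-\beta$, `Refresh` returns a state that tracks $C'$ and whose function satisfies $G'\le a$.*

*On any input, with probability at least $1-\beta$, `Refresh` uses at most $\mathrm{poly}(D,M,\log(1/\beta))$ tests and operations.*

The algorithm never identifies $C$ or $C'$. By a union bound, one run therefore serves several choices of cells at once.

## 4 Implementation of Cell Tracking

We now specify the tests and the rule for raising their threshold.

### 4.1 The Resolution Descriptor

For $\theta\le\theta_H$, let $h(\theta)=\min\{h:\theta_h\ge\theta\}$ and $C(\theta)=C_{h(\theta)}$. Then

$$f\ge\theta\text{ on }C(\theta),\qquad\nu(\theta)\le N^2|C(\theta)|.\tag{1}$$

The second claim is trivial if $h(\theta)=0$. If $h=h(\theta)\ge1$, then $\nu(\theta)\le\nu(\theta_{h-1})\le N|C_{h-1}|\le N^2|C_h|$.

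Li et al. match the statistical error to the resolution $\phi(h)$. Our algorithm instead searches for an error small enough that the near-optimal volume changes by only a factor $\mathrm{poly}(N)$ across it. An error of the order of the *decrement* $\Delta_h$ suffices.

### 4.2 The Uncertainty Quantifier

As in `VHCT`, the algorithm of Li et al., we use the empirical Bernstein bound of Audibert et al. (2009). Let $\hat\mu_T$ and $\hat V_T$ be the empirical mean and variance of $T$ pulls of a point. With $\Lambda=\log(4n^3)$, put

$$\mathtt{SE}(T)=\sqrt{2\hat V_T\Lambda/T}+3\Lambda/T,\qquad\mathtt{SE}(0)=1/2.$$

The procedure $\mathtt{Test}[l,\delta]$ rejects points outside $\mathcal X$ at once. Otherwise it pulls $x$ repeatedly. After pull $T$, it rejects if $\hat\mu_T+\mathtt{SE}(T)<l+\delta$. Failing that, it accepts if $\mathtt{SE}(T)\le\delta/2$. When the confidence bounds hold, it accepts if $f(x)\ge l+\delta$ and rejects if $f(x)<l$.

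The algorithm keeps an *incumbent*, a point whose value is certified to be at least the current threshold. Before pull $T+1$ of $x$, the test pulls the incumbent $\lceil2\,\mathtt{SE}(T)/\delta\rceil$ times and ignores these rewards. This spreads the cost of testing poor points over many rounds.

### 4.3 Algorithm Example: `HCC`

Set

$$N_1=2^8N^7,\qquad q=\frac1{8NN_1},\qquad N_2=\frac{8N^2}{q},\qquad J=\lceil N\log N_2\rceil.$$

We run `Refresh` with $M=N_1N_2$ and $\beta=n^{-3}(J+2)^{-2}$.

> **Algorithm 2: Hidden Cell Climbing (`HCC`)**
>
> **Input:** $N$ and $n$.
>
> **Initialize:** $\theta=-1$, $\delta=2$, any incumbent, and the state consisting of the identity frame and $3m$ uniform points of $\mathcal X$.
>
> Repeat the following *trial*.
>
> 1. Let $\mathsf T_i=\mathtt{Test}[\theta+(i-1)\delta,\delta]$ for $i=1,2,3$. Let $\hat p_1$ and $\hat p_3$ be the fractions of batch 3 accepted by $\mathsf T_1$ and $\mathsf T_3$.
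> 2. If $\hat p_3<q$ or $\hat p_1>16N^3\hat p_3$, the trial *fails*. Halve $\delta$.
> 3. Otherwise it *succeeds*. Make a point accepted by $\mathsf T_3$ the incumbent. Apply `Refresh` $J$ times with the test $\mathsf T_2$. Add $2\delta$ to $\theta$, and then double $\delta$.
>
> If `Refresh` aborts, pull the incumbent in all remaining rounds.

### 4.4 Regret Bound Examples

**Theorem 4.1.** *For every $\phi$ and $H$ for which Assumption 1 holds with the input $N$, the regret of `HCC` satisfies*

$$\mathbb E R_n\le4n\phi(H)+\mathrm{poly}(D,N,\log n)\left[1+\sqrt{V_{\max}n}+\sum_{h<H}\phi(h)\left(\frac{V_{\max}}{\Delta_h^2}+\frac1{\Delta_h}\right)\right].$$

*With probability at least $1-2/n$, its running time is at most $n\cdot\mathrm{poly}(D,N,\log n)$.*

**Theorem 4.2.** *Suppose that Assumption 1 holds and evaluations are exact. Let $\eta,\beta_0\in(0,1]$, with $\eta\le\Delta_h$ for all $h<H$. Replace $\mathtt{Test}[l,\delta]$ by the single comparison $f(x)\ge l+\delta$, and run `HCC` without a time limit, with parameter $n=\lceil48/(\beta_0\eta^2)\rceil$. With probability at least $1-\beta_0$, the incumbent satisfies $f\ge f^*-\phi(H)-\eta$ after*

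$$(H+1)\cdot\mathrm{poly}\big(D,N,\log(1/(\beta_0\eta))\big)$$

*evaluations and operations.*

**Theorem 4.3.** *Let $\phi:\{0,1,\dots\}\to(0,1/2]$ be convex and strictly decreasing to zero, and let $\mathcal X=[0,1]^D$. For every $n$ and every algorithm, there is an objective with Bernoulli rewards for which*

$$\mathbb ER_n\ge2^{-12}\,\Psi_\phi(n),\qquad\Psi_\phi(n)=\min_{H\ge0}\Big\{n\phi(H)+\sum_{h<H}\frac{\phi(h)}{\Delta_h^2}\Big\}.$$

*This objective satisfies Assumption 1 with $N=2$ for all $H$, and its cells are nodes of the standard binary partition.*

The proofs are in Appendices C and D. Theorem 4.1 always gives $\mathbb ER_n\le\mathrm{poly}(D,N,\log n)(\sqrt n+\Psi_\phi(n))$. If $\phi(h+1)/\phi(h)$ is bounded away from zero, then $\Psi_\phi(n)=\Omega(\sqrt n)$, since the sum is at least $1/\phi(H-1)$. For such convex $\phi$, knowing both the partition and the smoothness improves the worst-case regret by at most a factor $\mathrm{poly}(D,N,\log n)$.

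**Exponential smoothness.** Suppose $\phi(h+1)\le\rho\phi(h)$. Take the first $H$ with $\phi(H)\le\max(\sqrt{V_{\max}/n},1/n)$. This gives

$$\mathbb ER_n\le\mathrm{poly}\big(D,N,\log n,\tfrac1{1-\rho}\big)\big(1+\sqrt{V_{\max}n}\big).$$

For example, let $f\ge f_0$, where $f_0:\mathcal X\to[0,1]$ is continuous and concave, has maximum $f^*$, and attains it on a null set. Suppose each superlevel set of $f$ has at most $N$ times the volume of that of $f_0$. Take $C_h$ to be the superlevel set of $f_0$ of volume $2^{-h}|\mathcal X|$. Contracting $C_h$ towards a maximizer shows that $\rho=2^{-1/D}$ works. The regret is thus at most $\mathrm{poly}(D,N,\log n)\sqrt n$, however ill-conditioned $f_0$ is.

**Polynomial smoothness.** For $\phi(h)\propto(h+1)^{-p}$, the regret is at most

$$V_{\max}^{\frac p{2p+3}}\,n^{\frac{p+3}{2p+3}}+n^{\frac2{p+2}},$$

up to $\mathrm{poly}(D,N,\log n)$ and a constant depending on $\phi$. At constant variance the exponent is optimal, and for $p=1$ it is $4/5$.

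This bears on Theorem 4.2 of Li et al. Take $\phi(h)=2/h$ for $h\ge8$, extended linearly to $\phi(0)=1/2$. Our lower-bound objectives have $\mathcal N_h(2/h)\le2^8$ for all $h\ge1$. The rate $n^{2/3+o(1)}$ stated there therefore cannot hold uniformly over this class. Their proof uses the much larger count $\mathcal N_h(3\phi(h))$.

Finally, overlap can be forced by the superlevel sets themselves.

**Corollary 4.4.** *Suppose that every set $\{f=\theta\}$ is null. Suppose also that every superlevel set contains a convex set with a fraction $1/2+\zeta$ of its volume, where $0<\zeta\le1/2$. Choose $\theta_h$ with $\nu(\theta_h)=(1-\zeta)^h|\mathcal X|$ and $\theta_0=0$. Then Theorems 4.1 and 4.2 apply with $N=1/\zeta$, $\phi(h)=f^*-\theta_h$ and every $H$.*

**Proof.** For $h\ge1$, take a convex $C_h\subseteq\{f\ge\theta_h\}$ of volume exactly $(1/2+\zeta)\nu(\theta_h)$. Both $C_h$ and $C_{h+1}$ lie in $\{f\ge\theta_h\}$. Hence

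$$|C_h\cap C_{h+1}|\ge\big((1/2+\zeta)(2-\zeta)-1\big)\nu(\theta_h)\ge\zeta|C_h|.$$

Also $|\mathcal X|/2\le|C_1|\le(1-\zeta)|\mathcal X|$. The other conditions are immediate. $\square$

With exact evaluations, the best $2^{-k}$ fraction of the domain is therefore reached in time $\mathrm{poly}(D,k,1/\zeta,\log(1/\eta))$, where $\eta$ is the least of the first $\lceil k/\zeta\rceil+1$ decrements.

This fails at $\zeta=0$. On $[0,1]$, let $f(x)=(1-x)/2$ except on one random dyadic interval of length $2^{-k}$, where $f$ falls linearly from $1$ to $1/2$. Every superlevel set is a union of at most two intervals, and the relevant quantile gaps are at least $2^{-O(k)}$. Yet finding a value above $1/2$ takes $\Omega(2^k)$ evaluations.

## 5 Conclusions

Local smoothness and few near-optimal regions are enough for polynomial-time optimization, even when they hold only for unknown, drifting convex cells. For bounded $N$ and the smoothness functions discussed above, the optimal dependence on the budget is preserved.

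The result has limitations. The polynomials have high degree, so `HCC` is not a practical method as it stands, and we report no experiments. The algorithm needs an upper bound on $N$. When $N$ grows with the depth, as for a positive near-optimality dimension, our bound does not recover the exponent of an algorithm tuned to a known partition. It remains open (1) what the best dependence on $D$ and $N$ is, and (2) whether convexity of the cells can be weakened to an isoperimetric inequality at the same cost per level.

## A Proof of the General Tracking Bound in Theorem 3.1

Call an event *rare* if its conditional probability given the past is at most $e^{-\ell}$. We exclude $\mathrm{poly}(D,M,\ell)$ rare events. Their total probability is at most $\beta$ by the choice of $\ell$. The lemmas used here are proved in Appendix B.

Let $I=C\cap C'$. The input points have density at least $1/(2M|C|)\ge1/(2M^2|I|)$ on $I$, outside a set $E_1$ of volume at most $|C|/(8M)\le|I|/8$.

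**Step 1: a good candidate.** By Lemma B.2, outside a rare event, the differences of batch 1 include a basis $v=(v_1,\dots,v_D)$ in $I-I$ that $8D$-rounds $I$. Thus

$$|\det v|\ge|I|/(8D)^D\ge|C'|/(M(8D)^D).$$

Let $A\in\mathcal F$ fit $C$. By Lemma B.1(b), $C-C\subseteq DM(I-I)$. So the columns of both $A$ and $v$ lie in $DM\kappa_0(C'-C')$.

If $|\det A|\ge\kappa^D|C'|/\Gamma$, put $A^\circ=A/\kappa$. Otherwise, since $\kappa\ge8D^2M^2$,

$$|\det(A^{-1}v)|\ge\frac{\Gamma}{M(8D\kappa)^D}\ge(DM\kappa^D)^D.$$

Some entry of $A^{-1}v$ then has absolute value at least $M\kappa^D$. By Cramer's rule, the corresponding column replacement multiplies $|\det A|$ by at least this much. Dividing the resulting matrix by $\kappa$ gives a candidate $A^\circ$ with $|\det A^\circ|\ge M|\det A|\ge M|C|/\Gamma$. In both cases,

$$|\det A^\circ|\ge|C'|/\Gamma.\tag{2}$$

Moreover, $Q_0^{A^\circ}(x)\subseteq x+t(C'-C')$, where $t=D^2M\kappa_0/\kappa=1/(16D^2M)$. By Lemma B.1(c), this node lies in $C'$ for all $x\in C'$ outside a set $E_2$ of volume at most $|C'|/(8M)\le|I|/8$.

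**Step 2: two more exceptional sets.** Let $E_3$ be the set of $x\in C'$ lying in a node $Q$, of some candidate's partition, with

$$\int_Qa>8SM^2\,|C'\cap Q|.$$

For each candidate, the maximal such nodes are disjoint. Summing over them and over the candidates gives

$$|E_3|\le\frac{S\int a}{8SM^2}\le\frac{|C'|}{8M}\le\frac{|I|}8.$$

Now let $A$ be a candidate that fits $C'$. By Cramer's rule and Lemma B.1(d), the width of $C'$ in each coordinate of $A^{-1}x$ is at most $(\kappa_0D^2)^D\Gamma\le2^s$. Every node of this partition therefore has at most two children that meet $C'$ in positive volume.

Let $E_4$ be the set of $x\in C'$ such that, for some fitting candidate $A$ and some $j<L$,

$$|C'\cap Q^A_{j+1}(x)|>B\,|C'\cap Q^A_j(x)|.$$

Each pair $(A,j)$ contributes volume at most $2|C'|/B$. Hence $|E_4|\le2SL|C'|/B\le|I|/8$.

**Step 3: a good seed.** The set $I\setminus(E_1\cup\dots\cup E_4)$ does not depend on batch 2, and each point of that batch falls in it with probability at least $1/(4M^2)$. Outside a rare event, batch 2 contains such a point $x$.

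It is also rare for a given node with $\int_Qa<|Q|/2$ to pass. We exclude these events for all nodes tested.

The candidate $A^\circ$ passes at $x$, because its node lies in $C'$. So $x$ is a seed, and $|\det A_x|\ge|C'|/\Gamma$ by (2). Let $Q=Q_0^{A_x}(x)$. Since $x\notin E_3$,

$$|Q|\le2\int_Qa\le16SM^2|C'\cap Q|.$$

Lemma B.1(b) gives $Q-Q\subseteq\kappa_0(C'-C')$. Thus $A_x$ fits $C'$.

Since $x\notin E_3\cup E_4$, the chain at $x$ satisfies the hypotheses of Lemma B.4(iii). Its ladder therefore has $g\ge1/2$ on all but a fraction $1/(8M)$ of $C'$.

**Step 4: merging.** One attempt keeps a point with sub-probability density

$$\frac b{m_0}\,a\sum_ig_i\prod_{j<i}(1-g_j)=\frac b{m_0}\,G',\qquad G'=a\Big(1-\prod_i(1-g_i)\Big).$$

We have $a\max_ig_i\le G'\le a$. Together with Step 3, this proves all three tracking conditions.

Lemma B.4(ii) applies to every seed and gives $b\ge\lambda/\int a$. Since $\int G'\ge|C'|/4$, an attempt succeeds with probability at least $\lambda/(4mM)$. An abort is therefore rare. Given the ladders and the pattern of successful attempts, the kept points are independent with density $G'/\int G'$.

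**Cost.** On any input, the number of walks run by the ladders and the merge is polynomial. Each step ends a walk with probability at least $\lambda$, so a walk longer than $\lceil\ell/\lambda\rceil$ steps is rare. All remaining work is polynomial. $\square$

## B Notations and Useful Lemmas

### B.1 Preliminary Notations

A basis *$\gamma$-rounds* a convex body if, in that basis, the body contains a translate of $[0,1/\gamma]^D$ and lies in a translate of $[0,\gamma]^D$. Set

$$m'=m\!\left(\tfrac1{2B}\right),\quad\gamma=8D^2B,\quad\varepsilon=\frac1{144LMB},\quad r=\frac\varepsilon{D\gamma},\quad\lambda=\frac{(\varepsilon r/\gamma)^2}{256D(L+1)^2m'^2B^3}.$$

Fix a chain $Q_0\subset\dots\subset Q_L=\mathbb R^D$ and a test. The *walk on rung $j$* uses a list $\mathcal V$ of directions and weights $w_0\ge\dots\ge w_j>0$. For $x\in Q_j$, put $w(x)=w_i$, where $i$ is the least index with $x\in Q_i$. Put $w=0$ outside $Q_j$. One step from $x$ does exactly one of the following.

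- With probability $\lambda$, the walk *stops*.
- With probability $\chi(x)=\frac12\mathbf 1_{Q_0}(x)$, the walk is *absorbed*.
- With probability $1/4$, it draws $v\in\mathcal V$ and $t\in[-r,r]$ uniformly and tests $y=x+tv$. If $y$ is accepted, it moves there with probability $\min(1,w(y)/w(x))$.
- Otherwise it stays at $x$.

`Check`$(x)$ runs the walk from $x$ and returns 1 if it is absorbed. Let $g_j(x)$ be the probability of this event.

`Draw` tests a uniform point of $Q_0$ and, if it is accepted, runs the walk from it. If the walk stops at $x$, `Draw` returns $x$ with probability $w_j/w(x)$. In all other cases it returns nothing.

> **Algorithm 3: `Ladder`**
>
> 1. Put $w_0=1/|Q_0|$. Let $\mathcal V$ list the differences of $m'$ uniform points of $Q_0$.
> 2. For $j=0,\dots,L-1$:
>    - call `Draw` on rung $j$ a total of $\lceil cBm'/\lambda\rceil$ times, and let $\hat p_j$ be the fraction of calls that return a point;
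>    - put $w_{j+1}=w_j/\max(1,\hat p_j/(2\lambda))$;
>    - append to $\mathcal V$ the differences of the first $m'$ returned points, or of all of them if there are fewer.
> 3. Output $b=2\lambda w_L$ and the two procedures of rung $L$.

### B.2 Supporting Facts

We use the following known results.

**Chernoff bound.** If $\hat p$ is the mean of at least $c\ell/q_0$ independent Bernoulli($p$) variables, then with probability at least $1-e^{-\ell}$,

$$\hat p\le\max(q_0,2p)\qquad\text{and}\qquad p\le\max(q_0,2\hat p).\tag{3}$$

**Net theorem** (Blumer et al., 1989). For a class of VC dimension $O(D)$, with probability at least $1-e^{-\ell}$, a sample of size $m(\alpha)$ meets every member of probability at least $\alpha/4$.

**Poincaré inequality** (Payne and Weinberger, 1960; Bebendorf, 2003). For a Lipschitz function $u$ on a convex body $K$,

$$\|u-\mathrm{avg}_Ku\|_{L^2(K)}\le\frac{\mathrm{diam}K}\pi\,\|\nabla u\|_{L^2(K)}.$$

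**Empirical Bernstein bound** (Audibert et al., 2009, Theorem 1). For fixed $x$ and $T$, we have $|\hat\mu_T-f(x)|\le\mathtt{SE}(T)$ with probability at least $1-3e^{-\Lambda}$.

### B.3 Useful Lemmas for the Proof of Theorem 3.1

**Lemma B.1.** *Let $K$ be a convex body.*

*(a) A slab of width $\omega$ contains at most a fraction $D\omega/W$ of $K$, where $W$ is the width of $K$ in the same direction.*

*(b) If $K'\subseteq K$ is a convex body and $|K|\le R|K'|$, then $K-K\subseteq DR(K'-K')$.*

*(c) For $0<t\le1/(2D^2)$, we have $x+t(K-K)\subseteq K$ for all $x\in K$ outside a fraction $2D^2t$ of $K$.*

*(d) If $z_1,\dots,z_D\in K-K$, then $|\det(z_1,\dots,z_D)|\le D^{2D}|K|$.*

**Proof.** Take a section of $K$ parallel to the slab. The two cones over it, with apexes at the extreme points of $K$ in that direction, lie in $K$. The section thus has area at most $D|K|/W$, which proves (a).

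By (a), each width of $K$ is at most $DR$ times that of $K'$. The width of $K$ is the support function of $K-K$, so (b) follows.

Put the centroid of $K$ at the origin. The classical inclusion $-K\subseteq DK$ gives $K-K\subseteq(D+1)K$. Then (c) holds for $x\in(1-(D+1)t)K$, which omits at most a fraction $D(D+1)t$ of $K$.

Finally, $K-K$ contains $\sum_i[-1/D,1/D]z_i$. Hence $(2/D)^D|\det(z_1,\dots,z_D)|\le(D+1)^D|K|$, which proves (d). $\square$

**Lemma B.2.** *Suppose that a law has density at least $\alpha/|K|$ on at least half of a convex body $K$. Outside a rare event, the differences of $m(\alpha)$ independent samples include a basis in $K-K$ that $8D$-rounds $K$.*

**Proof.** If a slab contains at most a quarter of $K$, the rest of $K$ has probability at least $\alpha/4$. By the net theorem, the sample meets all these sets. In particular, its points in $K$ do not lie on a hyperplane.

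Among these points choose a simplex $x_0,\dots,x_D$ of largest volume, and put $v_i=x_i-x_0$. For each sample point $x\in K$, maximality implies that the coordinates of $x-x_0$ in this basis lie in $[-1,1]$. Each of the corresponding slabs therefore contains more than a quarter of $K$. By Lemma B.1(a), the coordinate widths of $K$ are at most $8D$. The simplex contains $x_0+[0,1/D]^D$. $\square$

**Lemma B.3.** *Let $v_1,\dots,v_D$ be a basis that $\gamma$-rounds $K$, and let $u:K\to[0,1]$ be measurable. Put*

$$\omega_i(t)=\int_{K\cap(K-tv_i)}\big(u(x+tv_i)-u(x)\big)^2dx,\qquad\bar\omega_i=\frac1r\int_0^r\omega_i(t)\,dt,\qquad e_K=\frac1{|K|}\sum_i\bar\omega_i.$$

*Then there is a number $\sigma$ with $\mathrm{avg}_K|u-\sigma|\le\varepsilon+2(\gamma/r)\sqrt{De_K}$.*

**Proof.** By affine invariance, assume that the $v_i$ are the standard basis and that $[0,1/\gamma]^D\subseteq K$. Let $K'=(1-\varepsilon/D)K$. Then $K'+[0,r]^D\subseteq K$ and $|K\setminus K'|\le\varepsilon|K|$.

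On $K'$, define the Lipschitz function $\bar u(x)=\mathbb Eu(x+U)$, where $U$ is uniform on $[0,r]^D$. Adding the coordinates of $U$ one at a time gives

$$\|u-\bar u\|_{L^2(K')}\le\sum_i\sqrt{\bar\omega_i}\le\sqrt{De_K|K|}.$$

Let $U^{(i)}$ be $U$ with its $i$-th coordinate set to zero. Almost everywhere,

$$\partial_i\bar u(x)=r^{-1}\,\mathbb E\big[u(x+U^{(i)}+rv_i)-u(x+U^{(i)})\big].$$

Hence $\|\partial_i\bar u\|^2_{L^2(K')}\le\omega_i(r)/r^2$. Convexity of $K$ gives $\omega_i(r)\le2\omega_i(t)+2\omega_i(r-t)$ for $0\le t\le r$. Averaging over $t$ gives $\omega_i(r)\le4\bar\omega_i$.

Since $\mathrm{diam}K'\le\gamma\sqrt D$, the Poincaré inequality yields

$$\|\bar u-\sigma\|_{L^2(K')}\le(\gamma/r)\sqrt{De_K|K|},\qquad\sigma=\mathrm{avg}_{K'}\bar u\in[0,1].$$

Add the two estimates, apply Cauchy–Schwarz on $K'$, and use $|u-\sigma|\le1$ on $K\setminus K'$. $\square$

**Lemma B.4 (Ladder).**

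*(i) On rung $j$, `Draw` has sub-probability density $2\lambda w_j\,a\,g_j\mathbf 1_{Q_j}$.*

*(ii) If $\int_{Q_0}a\ge|Q_0|/2$, then $b\ge\lambda/\int a$ outside $L$ rare events.*

*(iii) Suppose in addition that $a=1$ on a convex body $C'$, and that the sets $K_j=C'\cap Q_j$ satisfy*

$$\int_{Q_j}a\le B|K_j|\quad(j\le L),\qquad|K_{j+1}|\le B|K_j|\quad(j<L).$$

*Then, outside $O(L)$ rare events, $g_L\ge1/2$ on all but a fraction $1/(8M)$ of $C'$.*

**Proof.** (i) Let $\pi(dx)=a(x)w(x)\,dx$, and let $P$ be the kernel of the move made with probability $1/4$. The proposal is symmetric, and

$$a(x)w(x)\cdot a(y)\min(1,w(y)/w(x))=a(x)a(y)\min(w(x),w(y)).\tag{4}$$

So $P$ is self-adjoint on $L^2(\pi)$. The kernel of the surviving walk is $\mathrm{Id}-\mathcal L$, where

$$\mathcal L=\lambda+\chi+\tfrac14(\mathrm{Id}-P).$$

This kernel is self-adjoint with norm at most $1-\lambda$. Summing over the time of absorption gives $g_j=\mathcal L^{-1}\chi$.

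The starting point of `Draw` has density $\mathbf 1_{Q_0}=2\chi$ with respect to $\pi$. By self-adjointness, the stopping point has $\pi$-density $\lambda\mathcal L^{-1}(2\chi)=2\lambda g_j$. Thinning by $w_j/w$ proves (i).

(ii) Put $W_j=\int_{Q_j}ag_j$. A call on rung $j$ returns a point with probability $2\lambda w_jW_j$. Applying (3) with $q_0=2\lambda$ gives

$$W_j/2\le1/w_{j+1}\le\max(1/w_j,\,2W_j).\tag{5}$$

Induction from $1/w_0=|Q_0|$ now gives

$$1/w_j\le2\int_{Q_j}a.\tag{6}$$

The case $j=L$ proves (ii).

(iii) We prove by induction on $j$ that, when rung $j$ is used,

- (α) $\mathcal V$ contains a basis that $\gamma$-rounds $K_i$, for each $i\le j$;
- (β) $w_i\int_{Q_i}a\le4B^2$, for each $i\le j$.

For $j=0$, (β) is clear, and (α) follows from Lemma B.2 because $|Q_0|\le2B|K_0|$.

Assume both at rung $j$. The total mass $Z$ of $\pi$ is at most $4B^2(L+1)$. By (6), $w_i|K_i|\ge1/(2B)$. The function $u=1-g_j$ satisfies $\mathcal Lu=\lambda$, and therefore

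$$\langle u,\chi u\rangle_\pi+\tfrac14\langle u,(\mathrm{Id}-P)u\rangle_\pi\le\langle u,\mathcal Lu\rangle_\pi\le\lambda Z.\tag{7}$$

We have $\langle u,(\mathrm{Id}-P)u\rangle_\pi=\frac12\iint(u(x)-u(y))^2\pi(dx)P(x,dy)$, and the integrand is nonnegative. We may thus discard every move except those within $K_i$ along its rounding basis. This is why neither the shape of the remaining set nor the useless directions matter. On the retained moves, (4) is at least $w_i$. It follows that

$$\langle u,(\mathrm{Id}-P)u\rangle_\pi\ge\frac{w_i|K_i|}{2|\mathcal V|}\,e_{K_i}.$$

Since $|\mathcal V|\le(L+1)m'^2$, inequality (7) gives

$$e_{K_i}\le16|\mathcal V|B\lambda Z\le\frac{(\varepsilon r/\gamma)^2}{4D}.$$

Lemma B.3 supplies numbers $\sigma_i$ with $\mathrm{avg}_{K_i}|u-\sigma_i|\le2\varepsilon$ for all $i\le j$.

The first term of (7) gives $\mathrm{avg}_{K_0}u^2\le4B\lambda Z\le\varepsilon^2$, so $|\sigma_0|\le3\varepsilon$. Averaging over $K_i\subseteq K_{i+1}$ gives $|\sigma_{i+1}-\sigma_i|\le2\varepsilon+2B\varepsilon\le4B\varepsilon$. Consequently,

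$$\mathrm{avg}_{K_j}(1-g_j)\le5\varepsilon+4LB\varepsilon\le\frac1{16M}.\tag{8}$$

By Markov's inequality, $g_j\ge1/2$ on all but a fraction $1/(8M)$ of $K_j$. For $j=L$, this is the claim.

For $j<L$, (8) gives $W_j\ge|K_j|/2$. By (5), $w_{j+1}\le4/|K_j|\le4B/|K_{j+1}|$, which proves (β) at $j+1$.

A call on rung $j$ returns a point with probability at least $\lambda/(2B)$, so at least $m'$ points are returned outside a rare event. Their density is at least $1/(2B|K_j|)$ on half of $K_j$. By Lemma B.2, their differences include a basis that $8D$-rounds $K_j$. By Lemma B.1(b), this basis $\gamma$-rounds $K_{j+1}$. This proves (α) at $j+1$. $\square$

## C Proof of Theorems 4.1 and 4.2

### C.1 The Cost of a Trial

Write $V=V_{\max}$ and $\tau(\delta)=V/\delta^2+1/\delta$. Bernstein's inequality, applied to the squared deviations of the rewards from $f(x)$, gives $\hat V_T\le2V+2\Lambda/T$ with probability at least $1-e^{-\Lambda}$. Take a union bound over the first $n$ tests that pull a point, and over $T\le n$. With probability at least $1-1/n$, all of them satisfy

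$$|\hat\mu_T-f(x)|\le\mathtt{SE}(T)\le2\sqrt{V\Lambda/T}+5\Lambda/T.\tag{9}$$

For the analysis, correct the answer of $\mathtt{Test}[l,\delta]$ so that it always accepts when $f(x)\ge l+\delta$ and always rejects when $f(x)<l$. The corrected procedure is a test in the sense of Definition 1. On the event (9), the real and corrected runs agree for $n$ rounds. We analyze the corrected run, in which the incumbent always has value at least $\theta$.

Consider a trial with parameters $(\theta,\delta)$. A trial with $\delta=2$ always fails, so $\delta\le2$. A point that has not been rejected after $T$ pulls has $f(x)\ge\theta-2\,\mathtt{SE}(T)$, and this also holds for $T=0$. Charge this deficit to the incumbent pulls that precede its next pull. Then

$$\text{each round of the trial is charged regret at most }f^*-\theta+\delta.\tag{10}$$

By (9), a test pulls its point at most $T_\delta=O(\Lambda\tau(\delta))$ times. Including incumbent pulls, it uses at most

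$$\sum_{T<\min(T_\delta,n)}\big(2+2\,\mathtt{SE}(T)/\delta\big)=O(\Lambda^2\tau(\delta))$$

of the $n$ rounds. When the cost bound of Theorem 3.1 holds, it follows that

$$\text{the trial uses at most }\Pi\,\tau(\delta)\text{ rounds},\qquad\Pi=\mathrm{poly}(D,N,\log n).\tag{11}$$

A completed trial uses at least $\lceil1/\delta\rceil$ rounds. So at most $n$ trials, and $O(\log n)$ values of $\delta$, occur within the horizon.

### C.2 The Choice of the Threshold

Call $C_k$ *near* $\theta$ if $k\ge h(\theta)$ and $|C_k|\ge|C(\theta)|/N_2$. By (OVL), near cells have $k\le h(\theta)+J$. While $\theta\le\theta_H$, we maintain the invariant

$$\text{the state tracks every cell near }\theta,\qquad W:=\int G\le N_1|C(\theta)|.\tag{12}$$

It holds initially, with $G=\mathbf 1_{\mathcal X}$. The identity frame fits the near cells by Lemma B.1(b) and the bound $|\mathcal X|\le(2D^2)^D\le\Gamma$.

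Let $p_i$ be the probability that $\mathsf T_i$ accepts a point with density $G/W$. We assume throughout that $\hat p_1$ and $\hat p_3$ satisfy (3) with $q_0=q/2$, and that all applications of Theorem 3.1 succeed.

This has probability at least $1-1/n$ over the first $n$ trials. Indeed, after a success, the parameters of the trials up to the next success are fixed in advance, so $2n^2$ applications of (3) suffice. Each trial also uses at most $J(J+1)$ tracking guarantees and $J$ cost guarantees.

**Lemma C.1.** *Suppose that (12) holds at the start of a trial, and put $j'=\min(h(\theta)+1,H)$.*

*(a) If $\theta+3\delta\le\theta_{j'}$, the trial succeeds.*

*(b) If the trial succeeds and $\theta+2\delta\le\theta_H$, there is no abort, and (12) holds afterwards.*

**Proof.** Write $C=C(\theta)$. We have $W\ge|C|/4$. A test that accepts all of a near cell $C_k$ has acceptance probability at least $|C_k|/(4W)$. Since $G\le1$,

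$$p_1\le\nu(\theta)/W,\qquad p_3\le\nu(\theta+2\delta)/W.$$

(a) The test $\mathsf T_3$ accepts all of $C_{j'}$, whose volume is at least $|C|/N$. Therefore

$$p_3\ge\frac{|C|}{4NW}\ge2q,\qquad p_1\le\frac{N^2|C|}W\le4N^3p_3.$$

By (3), $\hat p_3\ge p_3/2\ge q$ and $\hat p_1\le8N^3p_3\le16N^3\hat p_3$.

(b) Put $C'=C(\theta+2\delta)$ and $C''=C(\theta+\delta)$. Success and (3) give $p_3\ge q/2$ and $p_1\le64N^3p_3$. By (1),

$$N^2|C'|\ge Wp_3\ge q|C|/8.$$

So $C'$ and $C''$ are near $\theta$. Since $\mathsf T_1$ accepts all of $C''$,

$$|C''|\le4Wp_1\le256N^3Wp_3\le256N^5|C'|.$$

The acceptance function $a$ of $\mathsf T_2$ thus satisfies

$$\int a\le\nu(\theta+\delta)\le N^2|C''|\le N_1|C'|.$$

Let $C_k$ be near $\theta+2\delta$. Follow the cells from $C'$ to $C_k$, one per call of `Refresh`, and then stay at $C_k$. Every cell $C_i$ on this route has $a=1$ on it and $\int a\le N_1N_2|C_i|=M|C_i|$. Consecutive cells overlap by (OVL). Theorem 3.1 applies at each call, so the final state tracks $C_k$. Its mass is at most $\int a\le N_1|C'|$. $\square$

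### C.3 Main Proof

Fix $\eta>0$. Call a trial *early* if it starts with $\theta<\theta_H-\eta$, and *late* otherwise. By Lemma C.1(b), the invariant holds at the start of every early trial.

**Counting early trials.** The step $\delta$ starts at its largest value, halves on failure and doubles on success. Hence each success with step $\delta/2$ can be matched to a distinct earlier failure with step $\delta$.

Consider an early failure with $h(\theta)=j$, and put $\Delta_H=\eta$. By Lemma C.1(a),

$$\Delta_j\le\theta_{j'}-\theta<3\delta.\tag{13}$$

Between two failures with step $\delta$, there is a success with step $\delta/2$, which raises $\theta$ by $\delta$. So there are at most three early failures for each pair $(j,\delta)$.

**Proof of Theorem 4.1.** Take $\eta=\max(\phi(H),\sqrt{V/n},1/n)$.

By (13), an early failure has $f^*-\theta\le\phi(j)+3\delta$. By (10) and (11), this failure and its matched success are together charged at most $5\Pi\tau(\delta)(\phi(j)+4\delta)$.

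Sum over the $O(\log n)$ dyadic steps $\delta>\Delta_j/3$. For $j<H$, we have $\Delta_j\le\phi(j)$, and the sum is $O(\Pi\log n)\,\phi(j)\tau(\Delta_j)$. For $j=H$, it is $O(\Pi\log n)(V/\eta+1)$.

In a late trial, $f^*-\theta\le2\eta$. A late success finds a point of value at least $\theta+2\delta$, so the next step is at most $2\eta$. The late trials with $\delta>2\eta$ therefore form one initial run of failures. Their total charge is at most

$$\sum_{2\eta<\delta\le2}2\delta\,\Pi\tau(\delta)=O\big(\Pi(V/\eta+\log n)\big),$$

where the sum is over dyadic $\delta$. Every other late round is charged at most $4\eta$. An abort can occur only when the incumbent is already within $2\eta$ of $f^*$.

Finally, $V/\eta\le\sqrt{Vn}$ and $4n\eta\le4n\phi(H)+4\sqrt{Vn}+4$. The excluded events have probability at most $2/n$, so they add at most 2 to $\mathbb ER_n=\mathbb E\sum_t(f^*-f(x_t))$. Adding these contributions proves the regret bound. The time bound follows from Theorem 3.1, since there are at most $n$ trials. $\square$

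**Proof of Theorem 4.2.** Exact comparisons are already corrected tests, so Lemma C.1 and the count of early trials apply with the given $\eta$. By (13), every early failure has $\eta/3<\delta\le2$. There are thus at most $6(H+1)\log_2(12/\eta)$ early trials.

Since $H\le1/\eta$, this number is at most $48/\eta^2\le n$. The union bound of Section C.2 therefore covers all early trials, with failure probability at most $1/n\le\beta_0$. Each trial has polynomial cost. After the last early trial, the incumbent has value at least $\theta_H-\eta$. $\square$

## D Proof of Theorem 4.3

Draw $z$ uniformly from $[0,1]^D$, and let $C_h$ be the depth-$h$ node of the standard partition that contains it. Put

$$f_z=3/4-\phi(h)\ \text{ on }C_h\setminus C_{h+1},\qquad f_z(z)=3/4.$$

Then $\{f_z\ge f^*-\phi(h)\}=C_h$, so Assumption 1 holds with $N=2$. Let $\mathbf P$ be the joint law of $z$ and the run. Let $\bar R>0$ be the expected regret under $\mathbf P$.

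Fix $h$, and put $k_h=\lceil1/(128\Delta_h^2)\rceil$. Let $n_h$ be the number of pulls in $C_h$. Let $\mathcal A_h$ be the event that at least half of the first $\min(k_h,n_h)$ such pulls lie outside $C_{h+1}$.

Let $\mathbf Q$ be the joint law when rewards have mean $\min(f_z,3/4-\phi(h))$. Under $\mathbf Q$, given $C_h$ and the run, $z$ is uniform on $C_h$. Hence $\mathbf Q(\mathcal A_h)\ge1/2$.

Stop the run just before the reward of the $k_h$-th pull in $C_h$, or at time $n$. Together with $z$, this determines $\mathcal A_h$. Under $\mathbf Q$, a pull in $C_h$ lies in $C_{h+k}\setminus C_{h+k+1}$ with probability $2^{-k-1}$. There the two means differ by at most $k\Delta_h$, by convexity of $\phi$. For Bernoulli means in $[1/4,3/4]$, the divergence is at most $16/3$ times the squared difference. The chain rule for the stopped laws gives

$$\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)\le(k_h-1)\,\frac{16}3\,\Delta_h^2\sum_{k\ge0}k^22^{-k-1}=16(k_h-1)\Delta_h^2\le\frac18.$$

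By Pinsker's inequality, $\mathbf P(\mathcal A_h)\ge1/4$.

Let $H$ be the least index with $n\phi(H)\le32\bar R$, and take $h<H$. If $n_h<n/2$, then $\sum_t(f^*-f_z(x_t))\ge n\phi(h)/2>16\bar R$. By Markov's inequality, this has probability at most $1/16$.

With probability at least $1/8$, the set $C_h\setminus C_{h+1}$ therefore receives at least $\min(k_h,n/2)/2$ pulls, each with regret $\phi(h)$. These sets are disjoint, so

$$\bar R\ge\frac1{16}\sum_{h<H}\phi(h)\min(k_h,n/2).$$

No minimum can equal $n/2$, since $n\phi(h)/32>\bar R$ for $h<H$. Hence $\sum_{h<H}\phi(h)/\Delta_h^2\le2048\bar R$, and

$$\Psi_\phi(n)\le(32+2048)\bar R\le2^{12}\bar R.$$

Some $z$ has expected regret at least $\bar R$. $\square$
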